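# Learning to Align Remote Homologs: Optimal Alignment Has No Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which homologies can be detected by the conventional linear alignment model, a substitution matrix with affine gap costs. For random sequences related by substitutions, and by insertions and deletions that balance on average, the answer is all of them. However weak the dependence between aligned letters and however frequent the gaps, there are cost parameters under which the Smith–Waterman score grows linearly for the homolog and at most logarithmically for decoys. Under the same parameters, every optimal alignment recovers a positive fraction of the true pairs, spread over the whole homologous region. Training on the true alignments does not find such parameters: for weak homology, the maximum-margin program returns the zero vector. A maximum-margin rule that ignores the alignments does learn to detect the homolog.

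## 1 Introduction

Database searches rank candidate homologs of a query by the score of their best local alignment. For close relatives, many choices of substitution and gap costs work well. For remote relatives, the alignment that records the true history scores worse than alignments that arise by chance. It is natural to expect that beyond some degree of divergence no choice of costs can help, and a threshold of this kind has been predicted by methods of statistical physics [7].

Joachims, Galor and Elber [9] proposed to learn the costs discriminatively, so as to obtain the best similarity measure that the model can express. This raises two questions. How good is that measure, and does training on known alignments find it?

In this paper we answer both questions for random sequences with balanced insertions and deletions. Whenever aligned letters are dependent at all, some substitution matrix and affine gap cost identify the homolog among exponentially many decoys (Theorem 1) and locate the true alignment (Theorem 2). The true alignment can itself have a very negative score under these parameters. For weak homology, the training programs of [9] fail when they are given the true alignments (Theorem 3), while a rule that uses only the homology labels succeeds (Theorem 4). The results are asymptotic, and the sequence lengths that our proofs require are very large.

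## 2 Sequence Alignment

Let $x$ and $y$ be sequences over $\Sigma=\{1,\dots,\sigma\}$, $\sigma\ge2$. A global alignment is a sequence of operations that consumes both sequences from left to right. An operation pairs $x_i$ with $y_j$, deletes a letter of $x$, or inserts a letter of $y$. A *gap* is a maximal run of deletions or a maximal run of insertions. A local alignment is a global alignment of two substrings, and it may be empty. The pair $(i,j)$ lies in *row* $i$, in *column* $j$, and on *diagonal* $j-i$.

The feature vector $\Psi(x,y,a)\in\mathbb Z^{\sigma^2+2}$ of an alignment $a$ lists the number of pairs of each type $(\alpha,\alpha')\in\Sigma^2$, the number of gaps, and the number of letters in gaps. The similarity score is

$$D_{\vec w}(x,y)=\max_{a\text{ local}}\ \vec w^{\,T}\Psi(x,y,a).\tag{1}$$

This is the Smith–Waterman score with affine gap costs, which is computed by dynamic programming [6, 12].

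## 3 Inverse Sequence Alignment for Remote Homologs

We use a generalization of the synthetic model in [9], adjusted so that letter frequencies give no information. Fix strictly positive distributions $p$ and $q$ on $\Sigma$. Fix the law of a *step* $(U,V)\in\{1,2,\dots\}^2$ such that $U+V$ has a finite exponential moment and

$$\mathbb EU=\mathbb EV=m.\tag{2}$$

Let $Q$ be any distribution on $\Sigma^2$ with marginals $p$ and $q$.

Given $n$, $L\ge1$ and starting positions $0\le i_0,j_0\le n-2mL$, draw $L$ independent steps and put

$$(i_k,j_k)=(i_{k-1},j_{k-1})+(U_k,V_k),\qquad k=1,\dots,L.$$

These are the *true pairs*. All other pairs are *false*. The letters $(x_{i_k},y_{j_k})$ are drawn independently from $Q$. All remaining letters of $x$ and $y$ are drawn independently from $p$ and $q$, respectively. The native sequence is $s^N=x_1\dots x_n$ and the homolog is $s^H=y_1\dots y_n$. The event

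$$\mathcal F=\{i_L-i_0\le2mL,\ \ j_L-j_0\le2mL\}$$

has probability at least $1-2e^{-cL}$, and on it all true pairs lie inside the two sequences.

Here and below, $c$ and $C$ denote positive constants that depend only on $p$, $q$ and the step law. They may change from line to line.

### 3.1 Homology Prediction

In addition there are $d\ge1$ independent decoys, each consisting of $n$ independent letters from $q$. Let $Err(\vec w)$ be the probability that $D_{\vec w}(s^N,s^D)\ge D_{\vec w}(s^N,s^H)$ for some decoy $s^D$. If $Q=p\otimes q$, then the homolog and the decoys are exchangeable, so $Err(\vec w)\ge d/(d+1)$ for every $\vec w$. We show that for long homologous regions this is the only obstacle.

For independent sequences, Arratia and Waterman [1] established the logarithmic and linear phases of the local score, and Siegmund and Yakir [11] analyzed its tail for large gap opening costs. For related sequences, Jeong and Pernice [8] recently proved that the likelihood separates a random subsequence from an independent string at every deletion probability below one. The likelihood is a sum over all alignments, so their result does not say whether the maximum in (1) can do the same.

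### 3.2 Alignment Prediction

Here the goal is to recover the true pairs from $s^N$ and $s^H$. Exact recovery is impossible in general. Following Hwa and Lässig [7], we ask for positive *fidelity*: the optimal alignment should contain a fraction of the true pairs that stays bounded away from zero as $L$ grows.

Hwa and Lässig studied linear gap costs by scaling arguments. They concluded that the fidelity is positive only if the excess matches of the true alignment outweigh the cost of its gaps, and they suggested that gap opening costs behave similarly. Rigorous results that confine optimal alignments to the vicinity of the true one assume sufficiently close relatives [5, 10]. Basu, Sidoravicius and Sly [2] proved that an arbitrarily weak straight defect changes the growth rate in exactly solvable last passage percolation. Alignment of two strings has no known exact solution, and our argument does not use one.

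## 4 Cost Parameters for Arbitrarily Weak Homology

Call $f:\Sigma^2\to\mathbb R$ *centered* if

$$\sum_\alpha p(\alpha)f(\alpha,\cdot)=0,\qquad\sum_{\alpha'}q(\alpha')f(\cdot,\alpha')=0,\qquad\mathbb E_{p\otimes q}f^2=1.$$

Then $|f|\le K:=(\min p\cdot\min q)^{-1/2}$. Fix a centered $f$ with $\delta:=\mathbb E_Qf>0$. One exists whenever $Q\ne p\otimes q$, since

$$f=\frac1\chi\Big(\frac{Q}{p\otimes q}-1\Big),\qquad\chi^2=\mathbb E_{p\otimes q}\Big(\frac{Q}{p\otimes q}-1\Big)^2\tag{3}$$

is centered and has $\delta=\chi$. Choose $H$ with

$$H\ge3,\qquad\delta\sqrt H\ge C_0\log H,\tag{4}$$

where $C_0$ is a sufficiently large constant. This is possible with $H=O(\delta^{-2}\log^2(2+1/\delta))$. Since $\delta\le K$, condition (4) makes $H$ as large as we need.

Put $\lambda=e^{-H}$. The vector $\vec w_H$ gives a pair the score $\lambda f(\alpha,\alpha')-\mu$ and charges $\gamma+\kappa k$ for a gap of length $k$, where

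$$\mu=\frac{\lambda^2}2+\frac{2\lambda^2}H,\qquad\gamma=H+5\log H,\qquad\kappa=\frac{\lambda}{H^2}.\tag{5}$$

All scores in this section refer to $\vec w_H$.

The idea behind (5) is as follows. Over $\ell=2H/\lambda^2$ rows, the true alignment visits about $\sqrt\ell$ diagonals. By chance alone, the largest sum of $\lambda f$ along one of them is about $2H$. This pays for $\mu\ell$ and for one gap, up to a deficit of $O(\log H)$. Many of the visited diagonals also carry about $\sqrt\ell$ true pairs, which add about $\delta\sqrt H$ to their sums. This shift can be much smaller than the standard deviation of a single diagonal. However, it moves the maximum by more than the deficit.

We use three standard tools from [13]. The first two are the bounded differences inequality and Bernstein's inequality for sub-exponential variables. The third is the Sudakov–Fernique inequality: if centered Gaussian vectors satisfy $\mathbb E(\Gamma_r-\Gamma_{r'})^2\ge\mathbb E(\Gamma'_r-\Gamma'_{r'})^2$ for all $r,r'$, then $\mathbb E\max\Gamma_r\ge\mathbb E\max\Gamma'_r$. We also use the classical fact that, for large $k$, the expected maximum of $k$ independent standard normals is

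$$\sqrt{2\log k}-O\big(\log\log k/\sqrt{\log k}\big).\tag{6}$$

### 4.1 Chance Alignments

In this subsection the set of true pairs is fixed. It may be empty, as it is for a decoy. A *site* is either the two letters of a true pair or a single letter that belongs to no true pair. Different sites are independent. We call $t_{ij}=f(x_i,y_j)$ a true or false *term*, according to the pair $(i,j)$.

**Lemma 1** (TERMS)

*(a) True terms have mean $\delta$ and are uncorrelated with all other terms. A false term has mean $0$ and variance $1$. It is correlated with at most one other term, which is false and lies on a different diagonal.*

*(b) If $A$ is a set of false pairs contained in one alignment and $0\le\theta\le1/K$, then*

$$\mathbb E\exp\Big(\theta\sum_{(i,j)\in A}t_{ij}\Big)\le\exp\big(|A|(\theta^2/2+C\theta^3)\big).$$

*(c) Let $S$ range over at most $e^{3H}$ sums, each consisting of at most $v$ terms from one diagonal. Then $\mathbb E\max|S-\mathbb ES|^3\le C(vH)^{3/2}$.*

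**Proof** (a) Different true terms involve different sites. A false term involves two sites, and averaging over either of them gives zero. It is therefore uncorrelated with every term that does not involve both sites. If another term involves both sites of $t_{ij}$, then these sites are true pairs $(i,j')$ and $(i',j)$, and the other term is $t_{i'j'}$. True pairs increase in both coordinates, so $i-i'$ and $j-j'$ have opposite signs. Hence $j-i\ne j'-i'$.

(b) For each $(i,j)\in A$, draw an edge from the site of $x_i$ to the site of $y_j$. All in-degrees and out-degrees are at most one. A cycle would consist of true pairs, and its edges would define an increasing permutation of them. Such a permutation is the identity, which is impossible because the pairs in $A$ are false. So the graph is a union of disjoint paths, and these are independent.

Let $v(\alpha)=\mathbb E_qf(\alpha,\cdot)^2$, so that $\mathbb E_pv=1$, and let

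$$\varphi(\alpha)=\mathbb E_qe^{\theta f(\alpha,\cdot)}=1+\theta^2v(\alpha)/2+O(\theta^3).$$

For $(X,Y)\sim Q$ and every $\alpha$,

$$\mathbb E\big[e^{\theta f(\alpha,Y)}\varphi(X)\big]=1+\tfrac{\theta^2}2\big(v(\alpha)+1\big)+O(\theta^3)\le\varphi(\alpha)\,e^{\theta^2/2+C\theta^3}.\tag{7}$$

Average over the sites of a path from the last to the first. The last site produces a factor $\varphi$. Each interior site is handled by (7). The first site gives $\mathbb E_p\varphi\le e^{\theta^2/2+C\theta^3}$. In total there is one factor $e^{\theta^2/2+C\theta^3}$ per edge.

(c) Each sum depends on at most $2v$ sites, and each site enters at most two of its terms. By bounded differences, $\Pr(|S-\mathbb ES|>u)\le2e^{-cu^2/v}$. Take a union bound and integrate. ∎

Let $D^0$ be the optimal local score of the two sequences of length $n$ after every true term has been replaced by $0$. For a decoy, $D^0$ is the score itself.

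**Lemma 2** (CHANCE SCORES) $\ \mathbb Ee^{D^0}\le H^3n^2$.

A direct union bound over alignments would need $\gamma\approx3H$, because it counts every position of every gap. To obtain $\gamma\approx H$, we record these positions only coarsely.

**Proof** Apart from the empty alignment, it suffices to consider alignments that begin and end with a pair. Such an alignment has $k\ge1$ maximal gapless segments. Segment $e$ occupies the rows $(g_e,h_e]$ on a diagonal $r_e$. Put

$$b=\lceil1/(H\lambda^2)\rceil,\qquad A_e=\lfloor g_e/b\rfloor,\qquad B_e=\lfloor h_e/b\rfloor.$$

The *skeleton* of the alignment is $(r_e,A_e,B_e)_{e\le k}$. At most $b^{2k}$ sets of pairs share a skeleton.

The *core* consists of the pairs of each segment $e$ in the rows $((A_e+1)b,\,B_eb]$. It is determined by the skeleton and has size

$$\nu=b\sum_e(B_e-A_e-1)_+.$$

At most $2kb$ pairs lie outside the core.

Fix a skeleton that occurs. Let $Z$ be $\lambda$ times the sum of the false terms in its core. For an alignment $a$ with this skeleton, let $Z'_a$ be $\lambda$ times the sum of its remaining false terms. Hölder's inequality and Lemma 1(b) give

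$$\begin{aligned}
\mathbb E\max_ae^{Z+Z'_a}
&\le\Big(\mathbb Ee^{(1+1/H)Z}\Big)^{\frac H{H+1}}\Big(\sum_a\mathbb Ee^{(H+1)Z'_a}\Big)^{\frac1{H+1}}\\
&\le e^{\nu(\lambda^2/2+\lambda^2/H)}\Big(b^{2k}e^{2kb(H+1)^2\lambda^2}\Big)^{\frac1{H+1}}\\
&\le e^{\nu(\mu-\lambda^2/H)}\,e^{12k},
\end{aligned}\tag{8}$$

where $a$ runs over distinct sets of pairs. The last step uses $b\le2/(H\lambda^2)\le e^{2H}$.

The alignment pays at least $\mu\nu$ for its pairs. Between segments $e$ and $e+1$ it deletes $u=g_{e+1}-h_e$ letters and inserts $u+r_{e+1}-r_e$ letters. The total is at least $\max\{u,|r_{e+1}-r_e|\}$. Since $\kappa b\ge2$, this junction costs at least

$$\gamma+(A_{e+1}-B_e-1)_++\tfrac\kappa2|r_{e+1}-r_e|.\tag{9}$$

Now sum over skeletons. There are at most $2n^2$ choices of $(A_1,r_1)$. By (8), summing over $B_e-A_e$ gives for each segment a factor of at most

$$e^{12}\sum_{j\ge0}e^{-(j-1)_+/H^2}\le CH^2.$$

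By (9), summing over $A_{e+1}-B_e$ and $r_{e+1}-r_e$ gives for each junction a factor of at most $e^{-\gamma}\cdot3\cdot5/\kappa=15H^{-3}$. Hence

$$\mathbb Ee^{D^0}\le1+2n^2\sum_{k\ge1}(CH^2)^k(15H^{-3})^{k-1}\le H^3n^2.\qquad∎$$

### 4.2 Homologous Regions

Put

$$\ell=2H/\lambda^2,\qquad N=\lceil\ell/m\rceil,\qquad R=\lceil H^2/\lambda\rceil.$$

A *window* consists of $N$ consecutive true pairs, numbered $k+1,\dots,k+N$. Its rows are $I=(i_k,i_{k+N}]$ and its columns are $(j_k,j_{k+N}]$. Let $J$ be the smallest interval of integers that contains $j_l-i_l$ for all $k\le l\le k+N$, and let $W=|J|$. The window is *regular* if $\big||I|-\ell\big|\le R$ and $W\le R$.

The *value* of a regular window is

$$Y=\max_{r\in J}\ \min_{0\le u\le2R}\ \sum_{i\in I,\ i>i_k+u}(\lambda t_{i,i+r}-\mu).$$

The minimum will allow us to shorten a segment when we join it to the preceding one. We assume $k\ge N$, so that all columns $i+r$ are positive.

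**Lemma 3** (ONE WINDOW) *Given the true pairs, the value of a regular window satisfies*

$$\mathbb EY\ge H+\min\Big\{H,\frac{\delta\lambda N}{4W}\Big\}-C\log H.$$

**Proof** Call the first $2R$ rows the head and the other rows the body. Let $S_r$ be the sum of the terms of the body on diagonal $r$. All terms have nonnegative means. By Lemma 1(c), the smallest sum of $\lambda t_{i,i+r}$ over a suffix of the head, taken over all $r\in J$, has expectation at least $-C\lambda\sqrt{RH}\ge-1$. Also $\mu|I|\le H+5$. It therefore suffices to show

$$\mathbb E\max_{r\in J}\lambda S_r\ge2H+\min\Big\{H,\frac{\delta\lambda N}{4W}\Big\}-C\log H.\tag{10}$$

*Diagonals with many true pairs.* Let $N_r$ be the number of true pairs of the body on diagonal $r$. Then $\mathbb ES_r=\delta N_r$ and $\sum_rN_r\ge N-2R\ge N/2$. If some $N_r\ge R$, then $\mathbb E\lambda S_r\ge\delta H^2\ge3H$ and (10) holds. So assume that all $N_r<R$. The diagonals in

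$$J_1=\{r\in J:\ N_r\ge N/(4W)\}$$

together carry at least $N/4$ true pairs. Hence $|J_1|\ge N/(4R)\ge c/(H\lambda)$.

*Independent groups.* Cut the body into groups of $\lceil\lambda^{-3/2}\rceil$ consecutive rows, the last one possibly shorter. Discard the first $R$ rows of each group. There are at most $CH\lambda^{-1/2}$ groups and at most $CH^3\lambda^{-3/2}$ discarded rows. Let

$$Z_r=\lambda\sum_{i\text{ kept}}(t_{i,i+r}-\mathbb Et_{i,i+r}).$$

By Lemma 1(c),

$$\mathbb E\max_{r\in J}|\lambda S_r-\lambda\delta N_r-Z_r|\le CH^2\lambda^{1/4}\le1.\tag{11}$$

Row $i$ involves only $x_i$ and the letters $y_j$ with $j\in i+J$. If $x_i$ belongs to a true pair, its partner is among these letters. Kept rows of different groups are more than $R\ge W$ apart, so they involve disjoint sets of sites. Thus the vector $Z=(Z_r)$ is a sum of independent centered vectors $Z^{(g)}$, one for each group $g$.

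*Nearly uncorrelated diagonals.* By Lemma 1(a),

$$\operatorname{Var}Z_r\ge\lambda^2\big(\ell-4R-CH^3\lambda^{-3/2}\big)\ge2H-1$$

and

$$\sum_{r'\ne r}|\operatorname{Cov}(Z_r,Z_{r'})|\le\lambda^2|I|\le3H.$$

So each diagonal has covariance of absolute value above $1$ with at most $3H$ others. A greedy selection gives a set $J_2\subseteq J_1$ of size at least $c/(H^2\lambda)$ in which all covariances between different diagonals are at most $1$. In particular,

$$H-C\log H\le\log|J_2|\le2H.$$

Restrict all vectors to the coordinates in $J_2$.

Let $\Gamma^{(g)}$ be independent centered Gaussian vectors with the same covariance matrices as the $Z^{(g)}$, and let $\Gamma=\sum_g\Gamma^{(g)}$. Then $\mathbb E(\Gamma_r-\Gamma_{r'})^2\ge2(2H-2)$ for $r\ne r'$. Compare $\Gamma$ with independent normals of variance $2H-2$. Sudakov–Fernique and (6) give

$$\mathbb E\max_r\Gamma_r\ge2H-C\log H.\tag{12}$$

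*Comparison with the Gaussian vector.* We use Lindeberg's replacement method with a smoothed maximum, as in Chatterjee [4]. The function

$$F(z)=H^{-1}\log\sum_{r\in J_2}e^{Hz_r}$$

satisfies $0\le F(z)-\max_rz_r\le2$. Its third derivative in a direction $v$ is $H^2$ times a third central moment of the coordinates of $v$, so it is at most $8H^2\|v\|_\infty^3$ in absolute value.

Replace $Z^{(g)}$ by $\Gamma^{(g)}$ one group at a time. In the Taylor expansion of $F$, the terms of order at most two have equal expectations. Both $\mathbb E\|Z^{(g)}\|_\infty^3$ and $\mathbb E\|\Gamma^{(g)}\|_\infty^3$ are at most $C(\lambda^{1/2}H)^{3/2}$, by Lemma 1(c) and the Gaussian tail bound. Therefore

$$|\mathbb EF(Z)-\mathbb EF(\Gamma)|\le CH\lambda^{-1/2}\cdot H^2(\lambda^{1/2}H)^{3/2}=CH^{9/2}\lambda^{1/4}\le1.$$

With (12), this gives $\mathbb E\max_{r\in J_2}Z_r\ge2H-C\log H$. Now (10) follows from (11) and the definition of $J_1$. ∎

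Next we join the windows. Let $G_{k,l}$ be the optimal *global* score of the substrings of $x$ and $y$ with index sets $(i_k,i_{k+l}]$ and $(j_k,j_{k+l}]$. From now on, probabilities include the randomness of the true pairs.

**Lemma 4** (LINEAR GROWTH) *For $0\le k<k+l\le L$,*

$$\Pr(G_{k,l}<\lambda^3l)\le4e^{-\lambda^{10}l}.$$

**Proof** We may assume $l\ge\lambda^{-10}$, since otherwise the bound exceeds one. Divide the $l$ true pairs into $T=\lfloor l/N\rfloor$ windows and a remainder. Let $T'=T-2$, so that $T'\ge\lambda^3l$. Let $\Lambda_\tau$ be the number of rows plus columns of window $\tau$. Let $\Lambda_0$ be the corresponding total for the first window, the last window and the remainder.

*The alignment.* In each regular window $\tau\in\{2,\dots,T-1\}$, take the segment on a diagonal $r_\tau$ that attains its value $Y_\tau$. The first and last columns of this segment are within $R$ of those of the window.

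Suppose that the windows $\tau-1$ and $\tau$ are both used. Their intervals $J$ intersect, so $|r_\tau-r_{\tau-1}|\le2R$. If $r_\tau\ge r_{\tau-1}$, join the segments by inserting $r_\tau-r_{\tau-1}$ letters. Otherwise delete the first $r_{\tau-1}-r_\tau$ rows of window $\tau$. In both cases at most one gap is needed, and the segment still scores at least $Y_\tau$.

A stretch of unused windows has at least $N>2R$ columns. It is crossed with at most two gaps, whose total length exceeds the number of its rows and columns by at most $2R$. The same applies at the two ends. Since $\kappa R\le2$, we obtain

$$G_{k,l}\ge\sum_{\tau\text{ regular}}(Y_\tau-\gamma-4)-\sum_{\tau\text{ irregular}}(\gamma+\kappa\Lambda_\tau)-4\gamma-\Lambda_0,$$

where $2\le\tau\le T-1$. By Lemma 3, there is a constant $C_1$ such that

$$\mathbb E[G_{k,l}\mid\text{true pairs}]\ge\sum_{\tau=2}^{T-1}\zeta_\tau-4\gamma-\Lambda_0,\tag{13}$$

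where

$$\zeta_\tau=\begin{cases}\min\{H,\ \delta\lambda N/(4W_\tau)\}-C_1\log H&\text{if $\tau$ is regular,}\\-\gamma-\kappa\Lambda_\tau&\text{otherwise.}\end{cases}$$

The $\zeta_\tau$ depend on disjoint sets of steps and are i.i.d.

*The drift.* By (2), the diagonals of the true pairs form a centered random walk. We have $R^2/N\ge cH^3$. Bernstein's inequality and a union bound over the $N\le e^{3H}$ partial sums show that a window is irregular with probability at most $e^{-cH^3}$. Since $\mathbb E\Lambda_\tau^2\le CN^2$, Cauchy–Schwarz shows that irregular windows contribute at least $-1$ to $\mathbb E\zeta_\tau$.

By Kolmogorov's maximal inequality, $W_\tau\le C\sqrt N$ with probability at least $3/4$. Also $\lambda\sqrt N\ge c\sqrt H$. So with probability at least $1/2$ the window is regular and the minimum in $\zeta_\tau$ is at least $c\delta\sqrt H$. If $C_0$ in (4) is large enough, then

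$$\mathbb E\zeta_\tau\ge c\delta\sqrt H-C_1\log H-1\ge4.$$

*Concentration.* Each of the following statements fails with probability at most $e^{-\lambda^{10}l}$.

1. $\sum_\tau\zeta_\tau\ge3T'$. The $\zeta_\tau$ have sub-exponential norm at most $CN\le\lambda^{-3}$, so Bernstein's inequality bounds the failure probability by $e^{-c\lambda^6T'}$.
2. $4\gamma+\Lambda_0\le T'$. Here $\Lambda_0$ is a sum over at most $3N$ steps and $T'\ge\lambda^{-7}$, so the failure probability is at most $e^{-cT'}$.
3. The two substrings have at most $4ml$ letters in total. The failure probability is at most $e^{-cl}$.

Fix true pairs for which all three statements hold. By (13), the conditional mean of $G_{k,l}$ is at least $2T'$. The score depends on at most $4ml$ sites, and changing one site changes it by at most $4K\lambda$. By bounded differences, $G_{k,l}<T'$ has conditional probability at most $e^{-c\lambda^4l}\le e^{-\lambda^{10}l}$. ∎

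### 4.3 Homology Prediction

We can now prove the main result. Recall that by (3) it applies to every $Q\ne p\otimes q$.

**Theorem 1** (DETECTION) *Let $f$ be centered with $\mathbb E_Qf=\delta>0$, let $H$ satisfy (4), and let $0<\beta<1$. Suppose that*

$$L\ge e^{11H}\log(nd/\beta).\tag{14}$$

*Then with probability at least $1-\beta$,*

$$D_{\vec w_H}(s^N,s^H)\ge\lambda^3L$$

*and every decoy satisfies*

$$D_{\vec w_H}(s^N,s^D)\le\log(2H^3n^2d/\beta)\le\lambda^3L/4.$$

*In particular, $Err(\vec w_H)\le\beta$.*

**Proof** On $\mathcal F$ we have $D_{\vec w_H}(s^N,s^H)\ge G_{0,L}$. By Lemma 4, the probability that $\mathcal F$ fails or that $G_{0,L}<\lambda^3L$ is at most

$$6e^{-\lambda^{10}L}\le6\big(\beta/(nd)\big)^{1/\lambda}\le\beta/2,$$

since $n\ge2$ and $H$ is large. By Lemma 2 and Markov's inequality, each decoy exceeds $\log(2H^3n^2d/\beta)$ with probability at most $\beta/(2d)$. The remaining inequality follows from $\lambda^3L\ge e^{8H}\log(nd/\beta)$. ∎

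The parameters do not depend on $n$, $L$ or $d$. For a fixed mutation process, a homologous region of length $O(\log n)$ is thus found inside sequences of length $n$. A region with $L$ true pairs is found among a number of decoys that is exponential in $L$.

### 4.4 Alignment Prediction

Lemma 2 also holds in the presence of true pairs. This lets us show that the high score of the homolog comes from the right place.

**Theorem 2** (RECOVERY) *Let $f$, $H$ and $\beta$ be as in Theorem 1, and suppose that $L\ge l_0:=\lceil e^{11H}\log(n/\beta)\rceil$. With probability at least $1-\beta$, every optimal local alignment of $s^N$ and $s^H$ under $\vec w_H$ contains at least $\lambda^3L$ true pairs, and at least one out of any $l_0$ consecutive true pairs.*

**Proof** Put $z=\log(n/\beta)$. Each of the following statements fails with probability at most $\beta/4$:

1. $\mathcal F$ holds.
2. $D^0\le\log(4H^3n^2/\beta)$, by Lemma 2.
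3. $G_{k,l}\ge\lambda^3l$ for all $k$ and all $l\ge l_0$, by Lemma 4 and a union bound over at most $n^2$ choices.
4. $U_k+V_k\le Cz$ for all $k$, by the exponential moment of the steps.

Assume that all four hold, and let $a$ be optimal. Replacing a true term by $0$ lowers the score of $a$ by at most $K\lambda$. So the number of true pairs in $a$ is at least $(\lambda^3L-D^0)/(K\lambda)\ge\lambda^3L$.

Suppose that $k+1,\dots,k+l$ is a maximal run of true pairs missed by $a$, with $l\ge l_0$. Consider the part of $a$ strictly between the true pairs $k$ and $k+l+1$. If $k=0$, let this part start at the beginning of $a$. If $k+l=L$, let it run to the end of $a$. It contains no true pair, so its score is at most $D^0$.

Replace this part by an alignment that attains $G_{k,l}$. If $k+l<L$, add at most two gaps to reach the true pair $k+l+1$. The result is a local alignment whose score exceeds that of $a$ by at least

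$$\lambda^3l-2\gamma-Cz-D^0>0,$$

since $\lambda^3l\ge e^{8H}z$. This contradicts optimality. ∎

If gaps occur with positive probability, the true alignment pays about $H$ for each of its $\Theta(L)$ gaps and gains at most $K\lambda$ per pair. Its own score is then negative and linear in $L$, yet the fidelity is positive. So the criterion of [7] does not carry over to affine gap costs.

## 5 Training the Cost Parameters

Suppose we are given $M$ independent examples, where example $i$ has a reference alignment $a_i$. Both training problems of [9] have the form

$$\min_{\vec w,\vec\xi}\ \ \tfrac12\|\vec w\|^2+C_{tr}\sum_{i=1}^M\xi_i^2\tag{15}$$

$$\text{subject to}\quad\vec w^{\,T}\big(\Psi(s_i^N,s_i^H,a_i)-\Psi(s_i^N,s,a)\big)\ge1-\xi_i\tag{16}$$

for all $i$ and all competitors $(s,a)$. For Homology Prediction, $s$ is a decoy and $a$ is arbitrary. For Alignment Prediction, $s=s_i^H$ and $a\ne a_i$.

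For Homology Prediction, [9] assumes that $a_i$ is the alignment of maximum score and suggests obtaining it from protein structure. An ideal external source would supply the *true alignment*, which pairs exactly the true pairs and places the other letters of $(i_0,i_L]$ and $(j_0,j_L]$ in gaps. The next theorem shows that for weak homology this reference leads to nothing.

**Theorem 3** (FAILURE WITH TRUE ALIGNMENTS) *Assume that $\pi:=\Pr(U=1,\ V\ge3)>0$. There is an $\epsilon>0$, depending only on $p$, $q$ and the step law, with the following property. If $Q\ge(1-\epsilon)\,p\otimes q$ entrywise and the $a_i$ are the true alignments, then with probability at least $1-CMe^{-cL}$ both versions of (15)–(16) have the unique solution $\vec w=0$ for every $C_{tr}>0$.*

**Proof** Fix one example, and let $s$ be its homolog or one of its decoys. We show that the feature vector $\Psi^*$ of the true alignment is a convex combination of feature vectors of competitors $(s,a)$. We may assume that $L$ is large.

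We use the following global alignments of $s^N$ and $s$.

- The alignment $a_0$ has no gaps. Write its pair counts as $n\hat P$.
- The alignment $a_{\alpha\alpha'}$ pairs successive occurrences of $\alpha$ in $s^N$ with successive occurrences of $\alpha'$ in $s$ for as long as possible. All other letters are in gaps.
- The alignment $a'$ alternates deletions and insertions. It has $2n$ gaps and $2n$ gap letters.
- The alignment $a''$ deletes everything and then inserts everything. It has $2$ gaps and $2n$ gap letters.

Let $c_1=\frac12\min\{\min p,\min q\}$ and $\epsilon=c_1\pi/16$. With probability at least $1-Ce^{-cL}$, the following statements hold.

1. $\mathcal F$ holds, and each $a_{\alpha\alpha'}$ has at least $c_1n$ pairs.
2. At least $\pi L/2$ steps have $U=1$ and $V\ge3$. So the numbers $o^*$ of gaps and $g^*$ of gap letters in $\Psi^*$ satisfy $o^*\ge\pi L/2$ and $g^*-o^*\ge\pi L/2$.
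3. The pair counts of $\Psi^*$ are positive and at least $(1-2\epsilon)L\hat P$ entrywise.

The first two statements follow from the bound on $\mathcal F$ and Hoeffding's inequality. For the third, condition on the true pairs. Then $\mathbb E\hat P$ is a mixture of $Q$ and $p\otimes q$, so $(1-2\epsilon)\mathbb E\hat P\le(1-\epsilon)Q$. The pair counts of $\Psi^*$ have mean $LQ$, and the entries of $Q$ are bounded below by a constant. Both sets of counts concentrate by bounded differences.

Give $a_0$ the coefficient $(1-2\epsilon)L/n$. The remaining pair counts of $\Psi^*$ are nonnegative and sum to $2\epsilon L$. Supply them using the $a_{\alpha\alpha'}$, whose coefficients then sum to at most $2\epsilon L/(c_1n)$. These contribute at most $4\epsilon L/c_1=\pi L/4$ gap letters, and at most as many gaps.

The numbers $o$ of gaps and $g$ of gap letters that are still missing satisfy $\pi L/4\le o\le g\le4mL$. Hence $1/n\le o/g\le1$, and a nonnegative combination of $a'$ and $a''$ supplies them.

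The number of letters consumed is a linear function of the feature vector. It equals $2n$ for each alignment used and is at most $2n$ for $\Psi^*$. So the coefficients sum to at most one, and we give the remaining weight to the empty alignment. By statements 2 and 3, none of these alignments is the true one.

Thus for every $\vec w$, some competitor scores at least $\vec w^{\,T}\Psi^*$, which forces $\xi_i\ge1$. If this holds for all $M$ examples, the objective is at least $\frac12\|\vec w\|^2+C_{tr}M$. The value $C_{tr}M$ is attained at $\vec w=0$ and nowhere else. ∎

By Theorem 1, this failure is not a limitation of the alignment model. We now let the homolog be scored by its own optimal alignment, as in structural SVMs with latent variables [14]:

$$\min_{\vec w\in\mathbb Z^{\sigma^2+2}}\|\vec w\|\quad\text{subject to}\quad D_{\vec w}(s_i^N,s_i^H)\ge D_{\vec w}(s_i^N,s^D)+1\tag{17}$$

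for all $i$ and all decoys $s^D$ of example $i$. The problem is not convex. We solve it by testing integer vectors in order of increasing norm, which requires no knowledge of the mutation process.

**Theorem 4** (LEARNING WITHOUT ALIGNMENTS) *Let $Q\ne p\otimes q$, let $H$ satisfy (4) with $\delta=\chi$, and let $L\ge e^{11H}\log(ndM/\beta)$. With probability at least $1-2\beta$, the search stops after testing at most $e^{CH}$ vectors and returns a $\vec w$ with*

$$Err(\vec w)\le\frac{CH+\log(1/\beta)}M.$$

**Proof** Take $f$ from (3), and let $\vec w^*=\lfloor\lambda^{-4}\vec w_H\rfloor$, rounded in each coordinate. With probability at least $1-\beta$, the events in the proof of Theorem 1 hold for all $M$ examples.

Features are nonnegative. So passing from $\vec w_H$ to $\lambda^4\vec w^*$ raises no score, and it lowers the score of an alignment by at most $\lambda^4\|\Psi\|_1$. On $\mathcal F$, an alignment that attains $G_{0,L}$ has $\|\Psi\|_1\le8mL$. Under $\lambda^4\vec w^*$, each homolog therefore scores at least $\lambda^3L/2$, and each decoy at most $\lambda^3L/4$. Scores under $\vec w^*$ are integers, so $\vec w^*$ is feasible for (17).

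We have $\|\vec w^*\|\le e^{5H}$, and the ball of this radius contains at most $e^{CH}$ integer vectors. We finish with the counting argument of [3]. A fixed vector with error above $\varepsilon$ is feasible with probability at most $e^{-\varepsilon M}$. Take $\varepsilon=(CH+\log(1/\beta))/M$ and a union bound over the ball. ∎

The number of examples needed is thus nearly quadratic in $1/\chi$ and independent of $n$ and $d$. For a fixed mutation process, training takes $O(Md)$ runs of the alignment algorithm.

## 6 Examples

*Independent operations.* As in the experiments of [9], let each operation independently be an insertion with probability $\eta$, a deletion with probability $\eta$, and a pair otherwise, where $0<\eta<1/2$. The steps between pairs satisfy (2) and the assumption of Theorem 3.

The generative approach uses the log-odds of an alignment against independence. It scores a pair by $\log\big((1-2\eta)Q/(p\otimes q)\big)$ and a gap letter by $\log\eta$. If $Q\le p\otimes q/(1-2\eta)$ entrywise, none of these scores is positive, and the local score is identically zero.

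So for every $Q\ne p\otimes q$ that is close enough to $p\otimes q$, Smith–Waterman with the exact generative parameters fails, and so does maximum-margin training on the exact alignments. For long enough homologous regions, the rule (17) succeeds.

*Arbitrary evolutionary distance.* Let $p=q$ and $Q(\alpha,\alpha')=p(\alpha)P_t(\alpha,\alpha')$, where $P_t$ is the transition matrix of a continuous-time Markov chain that is reversible with respect to $p$. The function

$$f(\alpha,\alpha')=\frac{\mathbf 1[\alpha=\alpha']/p(\alpha)-1}{\sqrt{\sigma-1}}$$

is centered and has $\delta=(\operatorname{tr}P_t-1)/\sqrt{\sigma-1}$. One eigenvalue of $P_t$ equals $1$ and all are positive, so $\delta>0$ for every finite $t$. For uniform $p$, this $f$ takes only two values. A match score, a mismatch score and two gap costs then suffice at every evolutionary distance.

## 7 Conclusions

We showed that a substitution matrix with affine gap costs can detect and locate every nontrivial homology in a model with balanced insertions and deletions. For weak homology, maximum-margin training on the true alignments returns the zero vector, while training on the homology labels alone succeeds.

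Three questions remain open. The factor $e^{11H}$ in (14) is $\exp(O(\delta^{-2}\log^2(2+1/\delta)))$, and we do not know whether a polynomial in $1/\delta$ suffices for the score (1). The proof uses a gap opening cost and does not cover purely linear gap costs. Finally, it does not cover insertions and deletions that violate (2).
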